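# Privacy Amplification by Iteration with Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy gradient descent gives a data point more privacy the longer it runs after using that point, provided that the iterates stay hidden. Known quantitative versions of this statement need additive noise with a regular density. They do not cover discrete local randomizers or the sampling noise that stochastic gradient descent already has.

We show that, for smooth convex losses, multiplying each stochastic gradient by an exponential random variable removes this restriction. Bounded gradient noise with covariance at least $\sigma^2 I$ then gives asymptotically the same $(\varepsilon,\delta)$ guarantee as Gaussian noise of variance $\sigma^2$, including the leading constant. The noise may be discrete, and its law may depend on the iterate. The only added noise is an exponentially small perturbation of the output.

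As a consequence, every bounded unbiased locally private randomizer, with a dithered input, is amplified at the optimal rate of shuffling, although users arrive in a fixed public order. We also show that stochastic gradient descent with step decay is private through its own sampling noise whenever that noise is nondegenerate.

## 1 Introduction

Differential privacy [DMNS06] is usually proved for an iterative algorithm one step at a time. Amplification theorems improve on this accounting by exploiting something that the adversary does not see. Feldman, Mironov, Talwar and Thakurta [FMTT18] showed that hiding the intermediate iterates is enough. In noisy gradient descent on smooth convex losses, $m$ later steps divide a user's Rényi privacy loss by about $m$. The users may come in any order, and the order may be public.

Amplification by shuffling [EFM+19, CSU+19, FMT21] makes the opposite trade. It needs a secret random order, but it applies to every locally private randomizer. Amplification by iteration has had no comparable generality. Its proof gives two runs the same noise and closes the gap between them by translating that noise. For bounded or discrete noise, every translation has infinite Rényi cost. For a general randomizer, the law of the noise changes with the gradient, so the two runs cannot even share it.

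This paper shows that the shape of the noise does not matter once the step sizes are randomized.

**Theorem 1 (Informal).** *Consider the iteration*
$$w_t=\Pi_{\mathcal K}(w_{t-1}-\eta\,U_tY_t),\qquad U_t\sim\mathrm{Exp}(1).$$
*Here $Y_t$ is a bounded stochastic gradient of a smooth convex function, obtained by sampling a loss or by applying a randomizer to a gradient, and $\mathrm{Cov}(Y_t\mid w_{t-1})\succeq\sigma^2I$. Fix $\gamma,\delta>0$. If $\eta$ is below a threshold independent of $T$, and $T$ is large, then the outputs from starting points $w_0$ and $w_0'$ are $(\varepsilon,\delta)$-indistinguishable with*
$$\varepsilon=(1+\gamma)\,\frac{\|w_0-w_0'\|}{\eta\sigma\sqrt T}\sqrt{2\ln(1/\delta)},$$
*provided that $\varepsilon\le\ln 2$ and that the output is perturbed at a scale exponentially small in $T$.*

Up to the factor $1+\gamma$, this is the leading term of the bound of [FMTT18] for Gaussian noise. Theorem 11 gives the full statement. The result is false without the multipliers $U_t$, and for general contractions it is false without the final perturbation (Section 5.4).

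The proof rests on one property of the multiplier: *reweighting* the law of $Y_t$ has exactly the same first-order effect as *shifting* the iterate by a certain random vector. We use this in both directions. When the law of $Y_t$ responds to a change in the iterate, we convert the response into a shift, and convexity pays for the variance of that shift. At every step we also convert a small part of the accumulated shift back into a reweighting, whose cost depends only on the covariance. The reweightings form a martingale with the same variance as in the Gaussian case.

**Local randomizers in a public order.** Suppose that users arrive in rounds of $b$ and report gradients through a bounded unbiased $\varepsilon_0$-locally private randomizer. Once $b$ exceeds a threshold independent of the total number of users, a user followed by $m$ others has
$$\varepsilon=O\Big(\sinh(\varepsilon_0/2)\sqrt{\ln(1/\delta)/m}\Big).$$
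This is the optimal rate for shuffling that user with all $m$ successors [FMT21]. It holds although the successors' messages depend on the user's own message. If the randomizer's variance is larger than local privacy requires, the bound improves accordingly.

**Gradient descent without added noise.** Consider stochastic gradient descent (SGD) with random multipliers and a step size that is halved at regular intervals. If the per-example gradients have covariance at least $\sigma^2I$, then $T\ge n$ steps on $n$ records give $\varepsilon=\tilde O(L\sqrt T/(\sigma n))$. Thus the sampling noise can be credited as if it had been added for privacy.

**Public data.** A noiseless pass over arbitrary private data becomes differentially private after $\tilde O(L^2/(\sigma\varepsilon)^2)$ steps of SGD on a public data set with gradient covariance at least $\sigma^2I$.

These results have costs that the Gaussian theorem does not have. The multipliers must stay secret, and they double the second moment of the gradients. The allowed step size is smaller by a logarithmic factor, and by a further factor for randomizers used in small rounds. We obtain $(\varepsilon,\delta)$ bounds rather than Rényi bounds.

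**Organization.** Section 2 defines the iterations that we study. Section 3 proves the main theorem, and Section 4 applies it to local randomizers. Section 5 gives the consequences for optimization and the examples that limit possible improvements.

### 1.1 Related Work

The theorem of [FMTT18] has been extended to strongly convex losses [BBGG19, CYS21], bounded domains [ADC20, AT22], trade-off functions [BSA24] and maps with a modulus of continuity [BFG25]. The explicit bounds for gradient descent in these works use additive noise that has a density and is independent of the iterate.

Shuffling theorems allow adaptively chosen randomizers if the users are permuted *before* the protocol runs [EFM+19, FMT21]. With a public order they apply only within a round. Table 1 compares the guarantees.

| Analysis | Messages | Order | Central $\varepsilon$, up to constants |
|---|---|---|---|
| Iteration [FMTT18] | gradient plus Gaussian noise | public | $(L/\sigma)\sqrt{\ell/m}$ |
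| Shuffling all $n$ users [FMT21] | $\varepsilon_0$-private | secret, random | $\sinh(\varepsilon_0/2)\sqrt{\ell/n}$ |
| Shuffling within a round | $\varepsilon_0$-private | public | $\sinh(\varepsilon_0/2)\sqrt{\ell/b}$ |
| Theorem 15, for large enough $b$ | $\varepsilon_0$-private, bounded, unbiased | public | $(L/\sigma)\sqrt{\ell/m}$, where $L/\sigma\le2\sinh(\varepsilon_0/2)$ |

*Table 1: Privacy of a user followed by $m$ others, with $\ell=\ln(1/\delta)$. The first and last rows require hidden iterates and smooth convex losses.*

Hyland and Tople [HT19] studied the intrinsic privacy of SGD empirically. Jagielski et al. [JTT+23] measured how training forgets early examples and analyzed the case of mean estimation.

Several of our ingredients are known. The identity $\mathbb E k(U)=k(0)+\mathbb E k'(U)$ is the Stein identity of the exponential law. Zhang and Cutkosky [ZC24] used it, with exponential step sizes, for nonsmooth nonconvex optimization. Splitting a derivative into a martingale weight and a decaying remainder is the approximate integration by parts of Hairer and Mattingly [HM06]. Removing a shift gradually is the idea of [FMTT18]. Lemma 14 uses the clone decomposition of [FMT21].

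## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|V\|_q=(\mathbb E\|V\|^q)^{1/q}$. The class $C_b^1$ consists of bounded functions on $\mathbb R^d$ with bounded continuous gradient. Throughout, $\delta\in(0,1/e]$, $\gamma\in(0,1/2]$, and
$$\ell=\ln\frac1\delta,\qquad q=\Big\lceil\frac2\gamma\ln\frac1{\gamma\delta}\Big\rceil .$$

### 2.1 Convex Losses and Gradient Oracles

Let $\mathcal K\subseteq\mathbb R^d$ be closed and convex, with Euclidean projection $\Pi_{\mathcal K}$. A *contraction* is a 1-Lipschitz map. A *$\beta$-smooth convex* function is a $C^2$ function on $\mathbb R^d$ with $0\preceq\nabla^2f\preceq\beta I$. The projection is a contraction, and so is $w\mapsto w-\eta\nabla f(w)$ when $\eta\le2/\beta$.

**Definition 2 (Randomizer).** A *randomizer* takes $g$ with $\|g\|\le L$, draws a message $\omega$ from a positive density $r(\omega\mid g)$ with respect to a fixed measure, and outputs $Y=y(\omega)$. We require $\|Y\|\le B$ and $\mathbb EY=g$.

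- It is *$\varepsilon_0$-private* if $r(\omega\mid g)\le e^{\varepsilon_0}r(\omega\mid g')$ for all $\omega,g,g'$.
- It is *$\Lambda$-regular* if $r$ is $C^1$ in $g$, the score $\chi=\nabla_g\ln r(\omega\mid g)$ is uniformly bounded, and for all $g$ and $v$,
$$\|Y\|\,\|\chi\|\le\Lambda,\qquad \mathbb E\big[\|Y\|^2\langle\chi,v\rangle^2\big]\le\Lambda\|v\|^2 .$$

Differentiating $\mathbb EY=g$ gives $\mathbb E[Y\chi^\top]=I$, so $\Lambda\ge1$. Regularity concerns only the dependence on the input, and the set of messages may be finite. Lemma 13 shows that dithering the input makes every private randomizer regular.

**Definition 3 (Oracle).** An *oracle* queried at $w$ draws $\omega$ from a density $p(\omega\mid w)$ and returns $Y=y(w,\omega)$ with $\|Y\|\le B$. We allow two kinds.

- In a *sampling oracle*, $p$ does not depend on $w$, and $y(w,\omega)=\nabla_wf(w,\omega)$ for $\beta$-smooth convex functions $f(\cdot,\omega)$. We set $\Lambda=0$ in this case.
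- A *randomizing oracle* applies a $\Lambda$-regular randomizer to $\nabla f(w)$, where $f$ is $L$-Lipschitz, $\beta$-smooth and convex.

Arbitrary bounded additive noise gives a sampling oracle, since it adds a random linear term to the loss.

### 2.2 Probability Measures

**Definition 4 (Shift).** Two laws $\mu_0,\mu_1$ on $\mathbb R^d$ are *within shift $z$* if there are random pairs $(X^\theta,V^\theta)$, $\theta\in[0,1]$, such that $X^0\sim\mu_0$, $X^1\sim\mu_1$ and $\|V^\theta\|_q\le z$, and such that for every $u\in C_b^1$ the function $\theta\mapsto\mathbb Eu(X^\theta)$ is $C^1$ with derivative $\mathbb E\langle\nabla u(X^\theta),V^\theta\rangle$.

For example, if $\|X-X'\|\le z$ almost surely, take $X^\theta=(1-\theta)X+\theta X'$ and $V^\theta=X'-X$.

We need the following inequality of Rosenthal type, which is proved in Appendix A.

**Lemma 5.** *Let $\xi_1,\dots,\xi_k$ be independent mean-zero random vectors and let $a\in\mathbb R^d$. If $\|a\|\le\rho$ and $\|\xi_j\|\le\rho/q$ almost surely for all $j$, then*
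$$\Big\|a+\sum_j\xi_j\Big\|_q^2\le\rho^2+3q\sum_j\mathbb E\|\xi_j\|^2 .$$

### 2.3 Differential Privacy

Random variables $X,X'$ are *$(\varepsilon,\delta)$-indistinguishable* if $\Pr[X\in O]\le e^\varepsilon\Pr[X'\in O]+\delta$ for all events $O$, and the same holds with $X$ and $X'$ exchanged. An algorithm is *$(\varepsilon,\delta)$-private at index $i$* if its outputs are indistinguishable in this sense on all data sets that differ only in record $i$.

**Definition 6.** Random vectors $X,X'$ are *$(\varepsilon,\delta)$-close at resolution $\tau$* if every $(1/\tau)$-Lipschitz function $\varphi:\mathbb R^d\to[0,1]$ satisfies
$$\Big|\ln\frac{\mathbb E\varphi(X)+\delta}{\mathbb E\varphi(X')+\delta}\Big|\le\varepsilon .$$

This relation is preserved by contractions and satisfies the triangle inequality in $\varepsilon$. Let $Z\sim\mathcal N(0,I)$ be independent of everything else. The function $x\mapsto\Pr[x+\tau Z\in O]$ is $(1/\tau)$-Lipschitz. Closeness therefore implies that
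$$X+\tau Z\ \text{ and }\ X'+\tau Z\ \text{ are }\big(\varepsilon,(e^\varepsilon-1)\delta\big)\text{-indistinguishable.}\tag{1}$$

### 2.4 Randomly Scaled Iteration

A *round* consists of $b$ oracles of the same kind. Queried at $w$, it obtains independent answers $Y_1,\dots,Y_b$, draws independent $U_1,\dots,U_b\sim\mathrm{Exp}(1)$, and returns
$$G(w)=\frac1b\sum_{j=1}^bU_jY_j .$$

**Definition 7 (Randomly scaled iteration).** Given $X_0$, contractions $\psi_t:\mathbb R^d\to\mathcal K$, step sizes $\eta_t>0$ and rounds $G_t$ with fresh randomness, set
$$X_t=\psi_t(X_{t-1})-\eta_tG_t\big(\psi_t(X_{t-1})\big),\qquad t=1,\dots,T .$$
The iteration *has noise level $\sigma$* if every oracle satisfies $\mathrm{Cov}(Y)\succeq\sigma^2I$ at every $w\in\mathcal K$.

We write
$$D=\frac{B^2}{\sigma^2}\ge1,\qquad N=\frac{12q}{\gamma}\Big(1+\frac Db\Big),$$
and call a step size $\eta$ *admissible* if
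$$8q\,(1+\Lambda/b)\,\eta\beta\le1 .\tag{2}$$

## 3 Linearized Descent

We follow an infinitesimal shift of the starting point through the iteration. We first show how to exchange weights for shifts. We then show that a round does not increase the $q$-th moment of a shift, and that part of the shift can be removed at a price determined by $\sigma$. Section 3.3 combines these facts.

In Sections 3.1 and 3.2 we fix one round and write $X=w-\eta G(w)$.

### 3.1 The Exchange Lemma

**Lemma 8 (Exchange).** *Let $u\in C_b^1$, and let $h=h(\omega_j)$ be bounded with mean zero. Then*
$$\mathbb E[h\,u(X)]=-\frac\eta b\,\mathbb E\big[h\,\langle Y_j,\nabla u(X)\rangle\big].$$

*Proof.* Let $X^-=X+(\eta/b)U_jY_j$, which is independent of $(\omega_j,U_j)$. Condition on $X^-$ and $\omega_j$, and put $k(a)=u(X^--(\eta/b)aY_j)$. Integration by parts gives $\mathbb Ek(U_j)=k(0)+\mathbb Ek'(U_j)$. Multiply by $h$ and take expectations. The term $\mathbb E[h\,u(X^-)]$ vanishes by independence. ∎

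The proof uses only the independence of the $\omega_j$ and the $U_j$, so it applies to any laws for the messages.

Let $M_j=\partial_wy_j(w,\omega_j)$ and $\zeta_j=\nabla_w\ln p_j(\omega_j\mid w)$. Both are bounded and continuous in $w$, and $\mathbb E\zeta_j=0$. By dominated convergence, $w\mapsto\mathbb Eu(X)$ is in $C_b^1$, and its derivative in direction $v$ is
$$\mathbb E\Big\langle\nabla u(X),\,v-\frac\eta b\sum_jU_jM_jv\Big\rangle+\sum_j\mathbb E\big[u(X)\langle\zeta_j,v\rangle\big].$$
Applying Lemma 8 to each term of the last sum gives
$$\partial_v\,\mathbb Eu(X)=\mathbb E\langle\nabla u(X),\,v-\eta Av\rangle,\qquad Av=\frac1b\sum_j\big(U_jM_jv+Y_j\langle\zeta_j,v\rangle\big).\tag{3}$$
Thus $I-\eta A$ acts as a random Jacobian of the round, even when the messages are discrete.

### 3.2 Contraction on Average

**Lemma 9.** *If $\eta$ is admissible, then $\|v-2\eta Av\|_q\le\|v\|$ for all $v$.*

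*Proof.* Assume that $\|v\|=1$.

*Sampling oracles.* Here $\zeta_j=0$. By the triangle inequality and conditioning, it suffices to bound $\|v-2\eta UMv\|_q$ for a fixed matrix $0\preceq M\preceq\beta I$. Put $c=2\eta\beta\le1/q$ and $a=\langle v,Mv\rangle/\beta\in[0,1]$. Since $\|Mv\|^2\le\beta\langle v,Mv\rangle$,
$$\|v-2\eta UMv\|^2\le(1-a)+a(1-cU)^2 .$$
By convexity of $x^{q/2}$, it remains to show that $\mathbb E|1-cU|^q\le1$. Splitting at $U=1/c$ gives
$$\mathbb E|1-cU|^q\le\mathbb Ee^{-qcU}+e^{-1/c}c^qq!\le\frac1{1+qc}+c\le1 .$$
The last inequality uses $qc\le1$ and $q\ge2$.

*Randomizing oracles.* Here $M_j=0$ and $\zeta_j=H_j\chi_j$, where $H_j$ is the Hessian of the $j$-th loss at $w$. Let $H$ be the average of the $H_j$. Then $v-2\eta Av=a+\sum_j\xi_j$, where
$$a=v-2\eta Hv,\qquad \xi_j=-\frac{2\eta}b\,(Y_j\chi_j^\top-I)H_jv .$$
The $\xi_j$ are independent with mean zero. Since $\eta\beta\le1/4$, we have $1/4\le\|a\|^2\le1-3\eta\langle v,Hv\rangle$. By regularity and (2),
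$$q\|\xi_j\|\le\frac{4q\eta\Lambda\beta}{b}\le\frac12,\qquad 3q\sum_j\mathbb E\|\xi_j\|^2\le\frac{12q\eta^2\Lambda\beta}{b}\langle v,Hv\rangle\le\frac32\,\eta\langle v,Hv\rangle .$$
Lemma 5 with $\rho=\|a\|$ completes the proof. ∎

The factor 2 in Lemma 9 leaves room to remove part of the shift.

**Lemma 10 (Shift reduction).** *Suppose that $\eta$ is admissible and that each $Y_j$ has covariance at least $\sigma^2I$. Let $v\in\mathbb R^d$ and $0\le\lambda\le2/N$. There are a random vector $V$ and a random variable $W$, both functions of the randomness of the round, with the following properties.*

1. *$\partial_v\mathbb Eu(X)=\mathbb E\langle\nabla u(X),V\rangle+\mathbb E[u(X)W]$ for all $u\in C_b^1$.*
2. *$\|V\|_q\le(1-(1-\gamma)\lambda)\|v\|$.*
3. *$W$ is a sum of $b$ independent mean-zero terms, each bounded by $2B\lambda\|v\|/(\eta\sigma^2)$ in absolute value, and $\mathbb EW^2\le b\lambda^2\|v\|^2/(\eta\sigma)^2$.*

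*Proof.* Assume that $\|v\|=1$. Define
$$h_j=\big\langle Y_j-\mathbb EY_j,\ \mathrm{Cov}(Y_j)^{-1}v\big\rangle,\qquad \Theta=\frac1b\sum_jh_jY_j .$$
Then $\mathbb Eh_j=0$, $\mathbb Eh_j^2\le\sigma^{-2}$, $|h_j|\le2B/\sigma^2$ and $\mathbb E[h_jY_j]=v$. Set
$$V=v-\eta Av-\lambda\Theta,\qquad W=-\frac\lambda\eta\sum_jh_j .$$
Property 3 is immediate. Lemma 8 gives $\mathbb E[u(X)W]=\lambda\,\mathbb E\langle\nabla u(X),\Theta\rangle$, so property 1 follows from (3).

For property 2, note that $\lambda\le1/4$ and $6q\lambda D/b\le\gamma$. Write $v-2\lambda\Theta=(1-2\lambda)v+\sum_j\xi_j$ with $\xi_j=-(2\lambda/b)(h_jY_j-v)$. Then
$$q\|\xi_j\|\le\frac{6q\lambda D}b\le\frac12\le1-2\lambda,\qquad \sum_j\mathbb E\|\xi_j\|^2\le\frac{4\lambda^2D}b .$$
Lemma 5 gives
$$\|v-2\lambda\Theta\|_q\le\sqrt{(1-2\lambda)^2+2\gamma\lambda}\le1-2\lambda+2\gamma\lambda .$$
Finally, $V$ is the average of $v-2\eta Av$ and $v-2\lambda\Theta$. Lemma 9 and the triangle inequality give property 2. ∎

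### 3.3 Amplification from Variance

For a randomly scaled iteration with noise level $\sigma$, define the accumulated noise $s$ and the effective number of rounds $T_*$ by
$$\Gamma=\sum_{t=1}^T\eta_t^2,\qquad s=\sigma\sqrt{\Gamma/b},\qquad T_*=\frac{\Gamma}{\max_t\eta_t^2}.$$

**Theorem 11.** *Consider a randomly scaled iteration with noise level $\sigma$, admissible step sizes and $T_*\ge N$. Let $X_T$ and $X'_T$ be its outputs from two initial laws within shift $z$. Then $X_T$ and $X_T'$ are $(\varepsilon,\delta)$-close at resolution $\tau$ for*
$$\varepsilon=e^{6\gamma}\,\frac zs\sqrt{2\ell}\qquad\text{and every}\qquad\tau\ge\frac{s}{\gamma\delta}\,e^{-\gamma T_*/N}.$$

*Proof.* Assume that $z>0$, and fix $\varphi$ as in Definition 6. We may assume that $\varphi$ and the $\psi_t$ are $C^1$. Indeed, mollification preserves their Lipschitz constants and their convex target sets, and it converges uniformly. By (3), each round maps bounded Lipschitz functions to bounded Lipschitz functions, so the expectations converge by backward induction.

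Let $u_t(x)=\mathbb E[\varphi(X_T)\mid X_t=x]$, which lies in $C_b^1$. Take $(X^\theta,V^\theta)$ from Definition 4 and let $P(\theta)=\mathbb Eu_0(X^\theta)$. We will show that
$$|P'(\theta)|\le\varepsilon\,(P(\theta)+\delta).\tag{4}$$
Integrating over $\theta$ then proves the theorem. Fix $\theta$, and start the iteration from $(X_0,V_0)=(X^\theta,V^\theta)$.

*The schedule.* Set $z_0=z$ and
$$\Delta_t=\min\Big\{\frac{z\eta_t^2}{(1-\gamma)\Gamma},\ \frac{z_{t-1}}N\Big\},\qquad z_t=z_{t-1}-\Delta_t,\qquad\lambda_t=\frac{\Delta_t}{(1-\gamma)z_{t-1}}\le\frac2N .$$
Since $\sum_t\Delta_t\le z$, the rounds in which the first term attains the minimum contribute at most $(1-\gamma)\Gamma$ to $\Gamma$. There are therefore at least $\gamma T_*$ other rounds. Hence
$$z_T\le ze^{-\gamma T_*/N},\qquad\sum_t\frac{\Delta_t^2}{\eta_t^2}\le\frac{z^2}{(1-\gamma)\Gamma}.\tag{5}$$

*The decomposition.* In round $t$, condition on the past and apply Lemma 10 with
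$$w=\psi_t(X_{t-1}),\qquad v=\psi_t'(X_{t-1})V_{t-1},\qquad\lambda=\lambda_t,$$
where $\psi'_t$ is the Jacobian. Note that $\|v\|\le\|V_{t-1}\|$. Call the resulting variables $V_t$ and $W_t$. The chain rule and property 1 give
$$\mathbb E\langle\nabla u_{t-1}(X_{t-1}),V_{t-1}\rangle=\mathbb E\langle\nabla u_t(X_t),V_t\rangle+\mathbb E[u_t(X_t)W_t].$$
By the Markov property, the last term equals $\mathbb E[\varphi(X_T)W_t]$. Summing over $t$ yields
$$P'(\theta)=\mathbb E[\varphi(X_T)W]+\mathbb E\langle\nabla\varphi(X_T),V_T\rangle,\qquad W=\sum_tW_t .\tag{6}$$

*The remaining shift.* By property 2, $(\|V_t\|/z_t)^q$ is a nonnegative supermartingale whose initial mean is at most 1. In particular, $\|V_t\|_q\le z_t$. By (5) and the choice of $\tau$, the second term of (6) is at most $z_T/\tau\le\gamma\delta z/s$ in absolute value.

*Truncating the weight.* Put
$$\widetilde W=\sum_tW_t\,\mathbf 1\{\|V_{t-1}\|\le e^\gamma z_{t-1}\},\qquad \nu=\frac{e^{2\gamma}}{(1-\gamma)^3}\,\frac{z^2}{s^2}.$$
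The maximal inequality for nonnegative supermartingales gives $\Pr[W\ne\widetilde W]\le e^{-\gamma q}\le(\gamma\delta)^2$. The difference $W-\widetilde W$ is a sum of martingale differences, so property 3 and (5) give
$$\mathbb E(W-\widetilde W)^2\le\sum_t\mathbb EW_t^2\le\sum_t\frac{b\lambda_t^2z_{t-1}^2}{\eta_t^2\sigma^2}\le\nu .$$
By Cauchy–Schwarz, $\mathbb E|W-\widetilde W|\le\gamma\delta\sqrt\nu$.

*The main term.* By property 3, $\widetilde W$ is a sum of martingale differences, each bounded by
$$c_*=\frac{2Be^\gamma z\max_t\eta_t}{(1-\gamma)^2\sigma^2\Gamma}.$$
The conditional variance of its $t$-th round is at most $be^{2\gamma}\lambda_t^2z_{t-1}^2/(\eta_t\sigma)^2$. By (5), these deterministic bounds sum to at most $\nu$.

Let $\kappa=\sqrt{2\ell/((1+\gamma)\nu)}$. Using $T_*\ge N$ and $q\ge2\ell/\gamma$,
$$\kappa^2c_*^2\le\frac{8\ell D}{(1-\gamma)bT_*}\le\frac{16\ell D}{bN}\le\gamma^2 .$$
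Since $e^x\le1+x+(1+\gamma)x^2/2$ for $|x|\le\gamma$, it follows that
$$\mathbb Ee^{\pm\kappa\widetilde W}\le e^{(1+\gamma)\kappa^2\nu/2}=e^\ell.$$
Write $P=P(\theta)$. Jensen's inequality, under the probability measure with density $\varphi(X_T)/P$, gives
$$\big|\mathbb E[\varphi(X_T)\widetilde W]\big|\le\frac P\kappa\Big(\ln\frac1P+\ell\Big)\le(P+\delta)\,\frac{2\ell}\kappa=(P+\delta)\sqrt{2(1+\gamma)\nu\ell}.$$
Here we used $P\ln(1/P)\le(P+\delta)\ell$, which holds because $\delta\le1/e$. The bound is trivial when $P=0$.

Adding the three contributions, and using $\ell\ge1$ and $z/s\le\sqrt\nu\le e^{4\gamma}z/s$, we obtain
$$|P'(\theta)|\le(P+\delta)\sqrt{2\nu\ell}\,\big(\sqrt{1+\gamma}+\sqrt2\,\gamma\big)\le(P+\delta)\,e^{6\gamma}\,\frac zs\sqrt{2\ell}.$$
This is (4). ∎

## 4 Privacy Guarantees for Locally Randomized Gradient Descent

User $i$ holds a record $x_i$, and each loss $f(\cdot,x)$ is $L$-Lipschitz, $\beta$-smooth and convex. The users are divided into rounds of size $b$ in a fixed public order. All of them use the same $\varepsilon_0$-private randomizer.

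> **Algorithm 1: Locally randomized SGD**
>
> 1. Start from $X_0\in\mathcal K$.
> 2. For $t=1,\dots,n/b$:
>    - Let $w=\Pi_{\mathcal K}(X_{t-1})$.
>    - Each user $j$ of round $t$ applies the randomizer to $\nabla f(w,x_j)$ and reports $Y_j$.
>    - Set $X_t=w-\frac\eta b\sum_jU_jY_j$, with fresh $U_j\sim\mathrm{Exp}(1)$.
> 3. Return $\Pi_{\mathcal K}(X_{n/b}+\tau Z)$.

We first show that local privacy supplies both hypotheses of Theorem 11 on the oracles.

**Lemma 12 (Privacy forces variance).** *An $\varepsilon_0$-private randomizer has covariance at least $\sigma^2I$ at every input, with $\sigma=L/(2\sinh(\varepsilon_0/2))$.*

*Proof.* This is the Hammersley–Chapman–Robbins argument. Given $g$ and a unit vector $v$, choose $g'=\pm Lv$ with $|\langle g'-g,v\rangle|\ge L$. Under $r(\cdot\mid g)$, the ratio $r(\omega\mid g')/r(\omega\mid g)$ has mean 1 and lies in $[e^{-\varepsilon_0},e^{\varepsilon_0}]$. Its variance is therefore at most $(e^{\varepsilon_0}-1)(1-e^{-\varepsilon_0})=4\sinh^2(\varepsilon_0/2)$. Its covariance with $\langle Y,v\rangle$ is $\langle g'-g,v\rangle$. Cauchy–Schwarz gives the claim. ∎

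**Lemma 13 (Dithering gives regularity).** *Take any $\varepsilon_0$-private randomizer for inputs of norm at most $2L$. Adding a suitable independent vector to its input gives a randomizer for inputs of norm at most $L$ that has the same messages, is $\varepsilon_0$-private, and is $\Lambda$-regular with*
$$\Lambda=\frac{\pi^2}4\,d\,(e^{\varepsilon_0}-1)^2\,\frac{B^2}{L^2}.$$

*Proof.* Let $a=L/\sqrt d$. Give the added vector independent coordinates with density $a^{-1}\cos^2(\pi x/2a)$ on $[-a,a]$. It has mean zero and norm at most $L$, so unbiasedness and privacy are preserved. Its density $k$ is $C^1$ with Fisher information matrix $(\pi/a)^2I$. Hence $\int|\partial_vk|\le\pi/a$ for unit vectors $v$.

The new density $\bar r(\omega\mid g)=\int r(\omega\mid g')k(g'-g)\,dg'$ is $C^1$ in $g$. Since $\int\partial_vk=0$,
$$|\partial_v\bar r(\omega\mid g)|\le\frac{\sup_{g'}r(\omega\mid g')-\inf_{g'}r(\omega\mid g')}2\cdot\frac\pi a\le\frac{\pi(e^{\varepsilon_0}-1)}{2a}\,\bar r(\omega\mid g).$$
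Thus $\|Y\|\|\chi\|\le\sqrt\Lambda$. Since $\mathbb E[Y\chi^\top]=I$, we have $\Lambda\ge1$, and both regularity conditions follow. ∎

Next we bound the shift caused by one user. That user's message can change by as much as $2B$, which is typically far larger than $L$. Within a round, however, the change can be spread over many messages.

**Lemma 14.** *Suppose that two data sets differ in one user of round $t$. Then the two laws of $X_t$ are within shift $\eta L_b/b$, where*
$$L_b=2L+7B\,(e^{\varepsilon_0}-1)\sqrt{qe^{\varepsilon_0}/b}.$$

*Proof.* The law of $X_{t-1}$ is the same for both data sets, so condition on it. Let $i$ be the user, and let $g,g'$ be the two gradients. Define $X^\theta$ by drawing $\omega_i$ from
$$p_\theta=(1-\theta)\,r(\cdot\mid g)+\theta\,r(\cdot\mid g').$$
Put $h=(r(\cdot\mid g')-r(\cdot\mid g))/p_\theta$ and $K=B(e^{\varepsilon_0}-1)$. Under $p_\theta$ we have $\mathbb Eh=0$, $\mathbb E[hY]=g'-g$ and $\|hY\|\le K$. The function $\mathbb Eu(X^\theta)$ is affine in $\theta$, with derivative $\mathbb E[h(\omega_i)u(X^\theta)]$.

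Let $c=e^{-\varepsilon_0}$. Every other user's message has density at least $cp_\theta$. We may therefore generate it from $p_\theta$ with probability $c$, and from the residual law otherwise. Let $C$ consist of $i$ and the users for whom the first case occurs.

Given $C$, the pairs $(\omega_j,U_j)$ for $j\in C$ are i.i.d., and $X^\theta$ is symmetric in them. So we may replace $h(\omega_i)$ by the average of $h(\omega_j)$ over $C$. Lemma 8, applied conditionally on $C$, then gives
$$\frac d{d\theta}\mathbb Eu(X^\theta)=\mathbb E\Big\langle\nabla u(X^\theta),-\frac\eta b\,Q\Big\rangle,\qquad Q=\frac1{|C|}\sum_{j\in C}h(\omega_j)Y_j .$$

It remains to bound $\|Q\|_q$. Given $|C|=k\ge q$, Lemma 5 with $\rho=\max\{2L,2qK/k\}$ bounds it by $2L+4K\sqrt{q/k}$. For $k<q$ the same bound follows from $\|Q\|\le K$. A Chernoff bound gives $\Pr[|C|<cb/2]\le e^{-cb/8}$. Therefore
$$\|Q\|_q\le2L+4K\sqrt{\frac{2q}{cb}}+Ke^{-cb/(8q)}\le2L+7K\sqrt{\frac q{cb}},$$
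where we used $\sqrt x\,e^{-x/8}\le5/4$. ∎

**Theorem 15.** *Run Algorithm 1 with an admissible step size and an $\varepsilon_0$-private, $\Lambda$-regular randomizer of covariance at least $\sigma^2I$. Consider a user followed by $T\ge N$ rounds, and let $m=bT$. If*
$$\tau\ge\frac{\eta\sigma\sqrt m}{b\gamma\delta}\,e^{-\gamma T/N},$$
*then the algorithm is $(\varepsilon,(e^\varepsilon-1)\delta)$-private at that user's index, with*
$$\varepsilon=e^{6\gamma}\,\frac{L_b}\sigma\sqrt{\frac{2\ell}m}.$$

*Proof.* The last $T$ rounds form a randomly scaled iteration that is the same for both data sets. It has $T_*=T$ and $s=\eta\sigma\sqrt m/b$. Apply Lemma 14, Theorem 11 and (1). The final projection is post-processing. ∎

As $b$ grows, $L_b$ tends to $2L$, and the bound becomes that of [FMTT18] with the randomizer's own variance. Substituting the value of $\sigma$ from Lemma 12 gives the shuffling rate stated in the introduction.

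For $\varepsilon_0\le1$ and $B=O(L\sqrt d/\varepsilon_0)$, and with $\gamma$ constant, the theorem reads
$$\varepsilon=O\Big(\varepsilon_0\sqrt{(1+d\ell/b)\,\ell/m}\Big).$$
Rounds of size $d\ell$ thus suffice for a dimension-free bound. We do not know whether the additional factor for smaller rounds is necessary.

## 5 Applications

In this section $\gamma=1/6$, so $q=O(\ell)$. All losses are $L$-Lipschitz, $\beta$-smooth and convex. For utility statements, $\mathcal K$ lies in a ball of radius $R$.

### 5.1 Stochastic Optimization with Pure Local Privacy

Lemma 13 gives $\Lambda=O(d^2)$ for randomizers of optimal variance. A direct construction does better.

**Lemma 16.** *For $\varepsilon_0\le1$ there is an $\varepsilon_0$-private, $32d$-regular randomizer with $B=4L\sqrt d/\tanh(\varepsilon_0/2)$.*

*Proof.* Let the base measure be uniform on the sphere of radius $\sqrt d$, and let $\Phi(a)=\mathbb E\ln\cosh\langle\omega,a\rangle$ under this measure. We have $\mathrm{sech}^2x\ge1-x^2$, and $\mathbb E\langle\omega,v\rangle^4\le3$ for unit $v$. Hence $\nabla^2\Phi(a)\succeq(1-3\|a\|^2)I$. Since $\Phi$ is radial, $\nabla\Phi$ has a $C^1$, 4-Lipschitz inverse on the open ball of radius $3/8$.

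With $c=\tanh(\varepsilon_0/2)\le1/2$, set
$$r(\omega\mid g)=1+c\tanh\big\langle\omega,(\nabla\Phi)^{-1}(g/4L)\big\rangle,\qquad y(\omega)=\frac{4L}c\,\omega .$$
This is unbiased and $\varepsilon_0$-private. Its score satisfies $\|\chi\|\le2c\sqrt d/L$ and $\mathbb E\langle\chi,v\rangle^2\le2c^2\|v\|^2/L^2$, which gives the claim. ∎

Use this randomizer with $b=\lceil d/\varepsilon_0^2\rceil$, and put $\alpha=\sqrt{b/n}$. Then $\mathbb E\|G\|^2\le L^2+2B^2/b=O(L^2)$. Take $\eta=\Theta(\alpha R/L)$. As in [FMTT18], skip a uniformly random number of rounds, at most half of them, at the start. This does not affect privacy.

On i.i.d. data, the standard SGD bound used in [FMTT18] gives excess population loss
$$O(LR\alpha)=O\big(LR\sqrt d/(\varepsilon_0\sqrt n)\big),$$
the optimal rate under local privacy [DJW13]. The step size is admissible when $\beta\le c'L/(R\alpha\ell)$ for a small constant $c'$. With a negligible $\tau$, every user outside the last $O(\ell\ln(n/\delta))$ rounds then has central privacy
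$$\varepsilon=O\Big(\varepsilon_0\sqrt{(1+\varepsilon_0^2\ell)\,\ell/m}\Big).$$

### 5.2 Public Data as the Source of Noise

Call a collection of records *$\sigma$-diverse* if, at every $w\in\mathcal K$, the gradient of a uniformly random record has covariance at least $\sigma^2I$. In this subsection and the next we use sampling oracles with $b=1$. Thus $N=72q(1+L^2/\sigma^2)$, and admissibility means $\eta\beta\le1/(8q)$.

**Corollary 17.** *Make one noiseless pass of projected SGD over an arbitrary private data set, with admissible step size $\eta$. Then make $m\ge N$ projected steps with step sizes $\eta U_t$, sampling uniformly from a $\sigma$-diverse public data set. Add $\tau Z$ to the result, where $\tau=6\eta\sigma\sqrt m\,e^{-m/(6N)}/\delta$. The output is $(\varepsilon,(e^\varepsilon-1)\delta)$-private at every private index, with*
$$\varepsilon=\frac{8L}\sigma\sqrt{\frac\ell m}.$$

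*Proof.* The private steps are contractions, so changing one record moves their result by at most $2\eta L$. Apply Theorem 11 with $s=\eta\sigma\sqrt m$, and note that $2\sqrt2\,e\le8$. ∎

### 5.3 Stochastic Gradient Descent without Added Noise

*Step-decay SGD* runs $J$ phases of $m$ steps each. A step in phase $j$ draws a uniform index $I\in[n]$ and $U\sim\mathrm{Exp}(1)$, and sets
$$w\leftarrow\Pi_{\mathcal K}\big(w-\eta_jU\nabla f(w,x_I)\big),\qquad\eta_j=2^{1-j}\eta .$$
The output is $w+\tau Z$. Let $k=Jm/n$ be the number of epochs.

**Theorem 18.** *Suppose that $\eta$ is admissible, $m\ge8N$, $n\ge8J$, $k\le1/\delta$ and*
$$\tau\ge\frac{7\eta\sigma\sqrt m}\delta\max\big\{2^{-J},\,e^{-m/(48N)}\big\}.$$
*If two data sets differ in one record and their common records are $\sigma$-diverse, then the outputs of step-decay SGD are $(\varepsilon,(e^\varepsilon+2)\delta)$-indistinguishable, with*
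$$\varepsilon=44\,\frac L\sigma\,(k+\ell)\sqrt{\frac\ell m}.$$

*Proof.* Let $\mathcal I$ be the set of steps that draw the differing record. Each of the following statements fails with probability at most $\delta$.

- $\sum_{t\in\mathcal I}U_t\le2(k+\ell)$. Indeed, the exponential of half this sum has mean $(1+1/n)^{Jm}\le e^k$.
- $U_t\le2/(\eta\beta)$ for all $t\in\mathcal I$. The failure probability is at most $ke^{-16q}$.
- $|\mathcal I|\le m/2$. Since $\mathbb E|\mathcal I|\le m/8$, the failure probability is at most $e^{-m/4}$.

Condition on $\mathcal I$ and $(U_t)_{t\in\mathcal I}$, and assume that all three statements hold. The steps in $\mathcal I$ are now deterministic contractions. All other steps query a sampling oracle with noise level $\sigma$.

Switch the steps in $\mathcal I$ from one record to the other, one at a time. Switching a step $t$ in phase $j$ moves the state by at most $z=2\eta_jU_tL$. We claim that the final iterates before and after the switch are $(\varepsilon_t,\delta)$-close at resolution $\tau$, where
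$$\varepsilon_t=22\,U_t\,\frac L\sigma\sqrt{\frac\ell m}.$$

Suppose first that $j<J$. The later steps outside $\mathcal I$ form a randomly scaled iteration. The projections and the steps in $\mathcal I$ are absorbed into its maps $\psi$ and into one final contraction. At least $m/2$ of its steps lie in phase $j+1$, so
$$T_*\ge\frac m8,\qquad\sigma\eta_j\sqrt{m/8}\le s\le\sigma\eta\sqrt{4m/3}.$$
Theorem 11 applies with our $\tau$ and proves the claim, because $8e\le22$.

Now suppose that $j=J$. By (3) and Lemma 9, later steps do not increase the Lipschitz constant of a test function. The switch therefore changes $\mathbb E\varphi$ by at most $2\eta_JU_tL/\tau\le\delta\varepsilon_t$, which also proves the claim.

By the triangle inequality, the two final iterates are $(\varepsilon,\delta)$-close. Apply (1), and add $3\delta$ for the conditioning. ∎

For $k\ge\ell$ and $T=Jm$ steps, the bound is $O\big(\sqrt J\cdot L\sqrt{T\ell}/(\sigma n)\big)$. Apart from $\sqrt J$, this is the familiar formula for SGD with added Gaussian noise of variance $\sigma^2$ [ACG+16].

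Theorem 18 is conditional on diversity, which cannot be dropped: if all other losses are zero, the output reveals the direction of the remaining gradient. The theorem gives differential privacy for all private inputs when a constant fraction of the records is a fixed diverse public set.

For utility we use the last-iterate bound of Liu and Zhou [LZ24]. Projected SGD with step sizes $a_t$ and gradient second moment $O(L^2)$ has expected excess loss
$$O\Big(\frac{R^2}{\sum_ta_t}+L^2\sum_t\frac{a_t^2}{\sum_{t'\ge t}a_{t'}}\Big).$$
With $\eta=R/(L\sqrt m)$ and $J=\Theta(\ln(n/\delta))$, this is $O(LR/\sqrt m)$.

Suppose that $\sigma^2=\Omega(L^2/d)$, $\varepsilon\le1$ and $n=\tilde\Omega(d/\varepsilon^2)$, and take $m=\tilde\Theta(n^2\varepsilon^2/d)$. If $\eta$ is admissible, the excess empirical loss is $\tilde O(LR\sqrt d/(\varepsilon n))$. Up to logarithmic factors, this is the minimax rate of private empirical risk minimization [BST14].

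### 5.4 Limits of the Theorem

The following examples use linear losses and $b=1$.

**Fixed step sizes do not suffice.** Let $d=1$, let $Y=\pm\sigma$ uniformly, and let every $\psi_t$ be the identity. Without the multipliers, $X_T-X_0\in\eta\sigma\mathbb Z$. For every $T$, the starting points $0$ and $\eta\sigma/2$ can then be distinguished with probability close to 1 unless $\tau=\Omega(\eta\sigma)$.

**The final perturbation cannot be omitted.** Let $d=2$, let $Y$ be uniform on $\{\pm e_1,\pm e_2\}$, and use the contraction
$$\psi(x)=\min\{|x_1|,|x_2|\}\,(1,1)/\sqrt2 .$$
Started from the origin, $X_t$ always lies on a coordinate axis. Started from $(1,1)$, it almost surely never does. The two laws of $X_T$ are therefore mutually singular for every $T$.

**The rate is optimal.** Restore the multipliers in the first example. By the central limit theorem, $(X_T-X_0)/s$ tends to $\mathcal N(0,2)$. So the signal-to-noise ratio $z/s$ in Theorem 11 is within a factor $\sqrt2$ of the true one.

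## A A Moment Inequality for Sums of Vectors

*Proof of Lemma 5.* Assume that $\rho>0$. Let $a_j=a+\xi_1+\dots+\xi_j$ and $v_j=\mathbb E\|\xi_j\|^2$. Define $\rho_0=\rho$ and $\rho_j^2=\rho_{j-1}^2+3qv_j$. We show by induction that $\|a_j\|_q\le\rho_j$. The case $j=0$ is the hypothesis.

The Hessian of $\|x\|^q$ has operator norm $q(q-1)\|x\|^{q-2}$. Expand around $a_{j-1}$. The linear term has mean zero, so independence gives
$$\mathbb E\|a_j\|^q\le\mathbb E\|a_{j-1}\|^q+\frac{q^2}2\,v_j\,\mathbb E\big(\|a_{j-1}\|+\rho/q\big)^{q-2}.$$
By the induction hypothesis and $\rho\le\rho_{j-1}$, the last expectation is at most $(1+1/q)^{q-2}\rho_{j-1}^{q-2}\le3\rho_{j-1}^{q-2}$. Bernoulli's inequality then gives
$$\mathbb E\|a_j\|^q\le\rho_{j-1}^q\Big(1+\frac q2\cdot\frac{3qv_j}{\rho_{j-1}^2}\Big)\le\rho_j^q .\qquad∎$$
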